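\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tgrad}{\widetilde{\nabla r}}
\newcommand{\Dc}{\mathcal{D}}

\begin{document}
\title{A Sharp Threshold on Safeguard Calls for Avoiding Smooth Saddles in Constant-Step Learned Inexact Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Efficient Learned Descent Algorithm (ELDA) for low-dose CT takes a learned step when it passes a descent test, and otherwise calls a gradient safeguard. Its authors observe that calls are rare, and they infer convergence to a local minimizer from a stationarity theorem. We determine how rare the calls must be to exclude a strict saddle at which the objective is smooth. Suppose that the step sizes are constant and generic, that no backtracking is needed near the saddle, and that the learned step has nearly the same Jacobian there as the gradient step. Let $D$ be the expansion of unstable volume per phase, corrected for this mismatch. If $D$ exceeds the root $\beta_N>1$ of $\beta^{N-1}(\beta-1)=1$, then almost no run converges to the saddle with its calls eventually at least $N$ phases apart. Two-pixel examples with tuned step sizes show that $\beta_N$ is the exact threshold for every $N$. We also prove an entropy bound on the frequency of calls, which is sharp to first order. Finally, if the descent test is lenient, phase-dependent step sizes can make any smooth nondegenerate saddle that satisfies two open conditions attract an open set of initial images, sinograms and network weights.
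\end{abstract}

\section{Introduction}

Learned descent algorithms reconstruct an image by minimizing a data term plus a regularizer given by a neural network. Each phase of the unrolled network proposes a learned step, and a safeguard replaces the proposal when it is unsatisfactory. In ELDA, introduced by Zhang, Alvandipour, Xia, Zhang, Ye and Chen \cite{elda}, the learned step has its own step sizes and its own transposed convolutions. The safeguard, a gradient step, is computed only if the learned step fails a test.

Theorem 4.4 of \cite{elda} says that the accumulation points of a certain subsequence are Clarke stationary. The authors conclude from it that the output converges to a local minimizer. This cannot hold for every initialization, since a run may start at a saddle. It is plausible for almost every initialization, because gradient descent avoids strict saddles \cite{lee} and the learned step is trained to resemble a gradient step. Moreover, the algorithm seldom switches: \cite[Section 5.2]{elda} reports that $99.6\%$ of the learned steps are accepted.

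We show that the validity of the conclusion depends on exactly how seldom it switches. The test reads up to one bit of information about the iterate in each phase and feeds it back into the iteration. Such feedback can stabilize a saddle that repels both branches. Rare calls carry little information, so they can stabilize only weak saddles. Our contributions are as follows.

\begin{itemize}
\item \emph{A lower bound on safeguard calls} (Theorem \ref{thm:lower}). Consider a smooth strict saddle and generic constant step sizes that need no backtracking near it. Assume that the Jacobians of the two branches are close at the saddle. Let $D$ be the unstable volume expansion, corrected for their mismatch. Almost every run that converges to the saddle calls the safeguard with a frequency whose binary entropy is asymptotically at least $\log D$. If $D>\beta_N$, it also makes two calls fewer than $N$ phases apart infinitely often.

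\item \emph{Matching examples} (Theorem \ref{thm:sharp}). For every $N$ and every expansion below $\beta_N$, there is a two-pixel, one-measurement instance with nearly that expansion and a tuned step size on which ELDA converges to a saddle from an open set. Its calls are at least $N$ phases apart, and the mismatch is arbitrarily small. The only restriction on the test constants is $c>\max\{\iota/2,\eta\}$, in the notation of Section \ref{sec:method}.

\item \emph{Attraction for a given network} (Theorem \ref{thm:any}). Take any instance and a smooth nondegenerate saddle, of any index. Suppose that the gradient of the regularizer there is a cyclic vector of the Hessian and a direction of positive curvature. For large $c$ and small $\iota$, some schedule of step sizes makes this saddle attract an open set of initial images. This is stable under perturbation of the sinogram, the system matrix, the weights and the transposes.
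\end{itemize}

These are worst-case, asymptotic results. We do not claim that training produces the step sizes in our examples, and we do not treat saddles at which the objective is nonsmooth.

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:method} recalls the model and the algorithm. Section \ref{sec:analysis} proves the lower bound, and Section \ref{sec:examples} gives the two constructions.

\section{Related Works}\label{sec:related}

ELDA modifies the learnable descent algorithm of Chen, Liu, Ye and Zhang \cite{lda}, which computes both candidates and keeps the better one. A test of ELDA's type is also used in the two-block method of Chen, Liu and Zhang \cite{lpam}. The guarantees in these papers concern stationarity and do not distinguish saddles from minimizers.

Lee et al.\ \cite{lee} proved almost sure avoidance of strict saddles for methods that iterate one smooth map. Panageas, Piliouras and Wang \cite{ppw} and Mu\c{s}at and Boumal \cite{mb2} extended this to sequences of maps fixed in advance. Closest to our positive result is the work of Mu\c{s}at and Boumal \cite{mb1} on a line search, where the map depends on the iterate. They modify the line search so that the choice eventually stops changing. Theorem \ref{thm:lower} allows the choice to change forever, at a positive rate, and Theorem \ref{thm:sharp} shows that the permitted spacing is optimal. We borrow from \cite{mb1} the passage from a local to a global statement through generic step sizes.

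On the negative side, Schaeffer and McCalla \cite{sm} give an example in which a singular iteration map sends an open set onto the stable manifold of a saddle. Li \cite{li} shows that subgradient iterates can be robustly attracted to a nonminimizing point of a function that is not subdifferentially regular. That proof rescales the iterates by the step size, as we do in Section \ref{sec:schedule}. In Theorem \ref{thm:sharp}, the objective is quadratic near the saddle, both branches are invertible there, and the objective decreases in every phase.

Our counting argument is the volume argument behind the data-rate theorems of control theory \cite{tm,ne}. Pearson, Hespanha and Liberzon \cite{phl} studied its version in which all but one of the transmitted symbols must be rare. The repetition of one procedure at shrinking scales is the zooming idea of Brockett and Liberzon \cite{bl}. In those works the encoder and the controller can be designed, whereas here both must be realized by ELDA's own test and steps. The interval map in Section \ref{sec:sharp} is a perturbation of R\'enyi's $\beta$-transformation \cite{renyi}.

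\section{Method}\label{sec:method}

\subsection{The Model}

The objective in \cite{elda} is
\[
\phi(x)=f(x)+r(x),\qquad f(x)=\tfrac12\|Ax-b\|^2,\qquad r(x)=\sum_{i=1}^m\|g_i(x)\|+\bar r(x),\qquad x\in\R^n .
\]
Here $g_i(x)$ is the feature vector at position $i$ of a convolutional network without biases. Its activation is
\[
\sigma(t)=0\ \ (t\le-\delta),\qquad \sigma(t)=\frac{(t+\delta)^2}{4\delta}\ \ (|t|<\delta),\qquad \sigma(t)=t\ \ (t\ge\delta).
\]
The term $\bar r$ is the weighted non-local regularizer. We take its bandwidth to be fixed, so it is a smooth function of the features. Its weight may be zero. The assumptions (A1)--(A3) of \cite{elda} ask that $\nabla f$ be Lipschitz, that $\nabla g$ be bounded and Lipschitz, and that $\phi$ be coercive.

The smoothed functions $r_\eps$ and $\phi_\eps=f+r_\eps$ replace $\|g_i\|$ by $\|g_i\|^2/(2\eps)$ when $\|g_i\|\le\eps$, and by $\|g_i\|-\eps/2$ otherwise. The inexact gradient $\tgrad_\eps$ is computed by backpropagation with learned kernels in place of the transposed convolutions.

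\subsection{The Algorithm}

Fix $c,\iota,\eta,\sigma_0,\eps_0>0$ and $\rho,\gamma\in(0,1)$. The constants $\eta$ and $\sigma_0$ are called $\tau$ and $\sigma$ in \cite{elda}. Phase $k$ has step sizes $\alpha_k,\tau_k>0$. With $\eps=\eps_k$, it computes
\[
z=x_k-\alpha_k\nabla f(x_k),\qquad u=z-\tau_k\tgrad_\eps(z).
\]
It sets $x_{k+1}=u$ if both of the following hold:
\begin{align}
\|\nabla\phi_\eps(x_k)\|&\le c\|u-x_k\|,\tag{T1}\label{T1}\\
\phi_\eps(u)-\phi_\eps(x_k)&\le-\tfrac{\iota}{2}\|u-x_k\|^2.\tag{T2}\label{T2}
\end{align}
Otherwise the phase is a \emph{call} of the safeguard. Then $x_{k+1}=v=x_k-\alpha'\nabla\phi_\eps(x_k)$, where $\alpha'$ is the first of $\alpha_k,\rho\alpha_k,\rho^2\alpha_k,\dots$ for which
\[
\phi_\eps(v)-\phi_\eps(x_k)\le-\eta\|v-x_k\|^2 .
\]
Finally, $\eps_{k+1}=\gamma\eps$ if $\|\nabla\phi_\eps(x_{k+1})\|<\sigma_0\gamma\eps$, and $\eps_{k+1}=\eps$ otherwise. We run the algorithm without termination.

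\begin{definition}
A point $x$ is \emph{regular} if $\min_i\|g_i(x)\|>\eps_0$ and no argument of an activation equals $\pm\delta$ at $x$. A regular point $x^*$ is a \emph{smooth strict saddle} if $\nabla\phi(x^*)=0$ and $H=\nabla^2\phi(x^*)$ has a negative eigenvalue.
\end{definition}

Near a regular point, and for all $\eps\le\eps_0$, the difference $\phi-\phi_\eps$ is constant and $\tgrad_\eps$ does not depend on $\eps$. We omit $\eps$ there. In such a neighborhood, $\phi$ and $\tgrad$ are smooth jointly in $x$ and in the parameter $\Theta$, which consists of $A$, $b$, the weights and the learned transposes.

\section{Convergence Analysis}\label{sec:analysis}

Throughout this section, $\alpha_k=\alpha$, $\tau_k=\tau$, and $x^*$ is a smooth strict saddle. Let $-\lambda_1,\dots,-\lambda_j$ be the negative eigenvalues of $H$. Put $\lambda=\min_i\lambda_i$, $\mu=\max\{\lambda_{\max}(H),0\}$ and $Q=I-\alpha H$. Write $U(x)$ for the learned candidate and $V(x)=x-\alpha\nabla\phi(x)$. We make three assumptions.

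\smallskip\noindent
(B1): The point $x^*-\alpha\nabla f(x^*)$ is regular, and $\alpha(\eta+\mu/2)<1$.

\smallskip\noindent
(B2): $\|\nabla U(x^*)-Q\|<\kappa$ for some $\kappa\le\alpha\lambda/4$.

\smallskip\noindent
(B3): For $\eps\in\{\gamma^l\eps_0:l\ge0\}$ and $i\ge0$, preimages of null sets under the maps $\mathrm{Id}-\alpha\nabla f$, $\mathrm{Id}-\tau\tgrad_\eps$ and $\mathrm{Id}-\alpha\rho^i\nabla\phi_\eps$ are null.

\smallskip
Assumption (B3) holds whenever $\alpha$ and $\tau$ lie outside a countable set. Indeed, each map has the form $\mathrm{Id}-tF$ with $F$ locally Lipschitz. By the area formula, it suffices that $\det(I-t\nabla F(x))\ne0$ almost everywhere. For each $x$ this determinant vanishes for at most $n$ values of $t$. Hence it vanishes on a set of positive measure for at most countably many $t$.

Define
\[
D=\prod_{i=1}^j(1+\alpha\lambda_i-2\kappa)>1,\qquad h(\pi)=-\pi\log\pi-(1-\pi)\log(1-\pi).
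\]
For $N\ge1$, let $\beta_N\in(1,2]$ be the root of
\[
\beta^{N-1}(\beta-1)=1 .
\]
Thus $\beta_1=2$, $\beta_2$ is the golden ratio, and $\beta_N$ decreases to $1$.

Choose a closed ball $B$ centered at $x^*$ so small that $U$ and $V$ are independent of $\eps$ on $B$, and $U-Q$ and $V-Q$ are $\kappa$-Lipschitz on $B$. By (B1) and Taylor's theorem, we may also assume that the line search accepts $\alpha$ at every point of $B$. Each phase that starts in $B$ then applies $T_0=U$ or $T_1=V$. For a word $w\in\{0,1\}^K$, let $E_w$ be the compact set of points of $B$ that remain in $B$ while $T_{w_1},\dots,T_{w_K}$ are applied in this order.

\begin{lemma}\label{lem:volume}
There is a constant $C$ such that $|E_w|\le CD^{-K}$ for all $K$ and all $w\in\{0,1\}^K$, where $|\cdot|$ denotes Lebesgue measure.
\end{lemma}

\begin{proof}
Let $W_-$ be the negative eigenspace of $H$, and let $W_+=W_-^\perp$. Write $d=d_-+d_+$ accordingly. The singular values of $Q$ on $W_-$ are $1+\alpha\lambda_i$. The norm of $Q$ on $W_+$ is at most $1$, because $\alpha\mu<2$.

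Let $x,x'\in B$ and suppose that $d=x-x'$ satisfies $\|d_+\|\le\|d_-\|$. For $T\in\{U,V\}$, the vector $d'=T(x)-T(x')$ satisfies
\begin{equation}\label{eq:err}
\|d'-Qd\|\le\kappa\|d\|\le2\kappa\|d_-\|.
\end{equation}
Since $4\kappa\le\alpha\lambda$, it follows that
\begin{equation}\label{eq:cone}
\|d'_+\|\le(1+2\kappa)\|d_-\|\le(1+\alpha\lambda-2\kappa)\|d_-\|\le\|d'_-\|.
\end{equation}

Let $X_0$ be the intersection of $E_w$ with a translate of $W_-$. Let $X_1,\dots,X_K$ be its successive images, and let $Y_k$ be the projection of $X_k$ onto $W_-$. By \eqref{eq:cone}, each $X_k$ is a $1$-Lipschitz graph over $Y_k$. The dynamics therefore induce surjections $F_k:Y_k\to Y_{k+1}$, and $F_k-Q$ is $2\kappa$-Lipschitz by \eqref{eq:err}.

By Kirszbraun's theorem \cite[2.10.43]{federer}, $F_k-Q$ extends to $W_-$ with the same Lipschitz constant. The extended $F_k$ is injective, since $2\kappa<1+\alpha\lambda$. By Weyl's inequality for singular values, $|\det\nabla F_k|\ge D$ almost everywhere. The area formula \cite[3.2.3]{federer} gives $|Y_{k+1}|\ge D|Y_k|$ in $j$-dimensional measure. As $Y_K$ lies in the projection of $B$, we obtain $|Y_0|\le C'D^{-K}$. Integrating over the translates of $W_-$ proves the lemma.
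\end{proof}

Taking a constant word shows that each branch alone leaves $B$ from almost every point. The next theorem quantifies how much switching is needed to stay in $B$.

\begin{theorem}\label{thm:lower}
Let $x^*$ be a smooth strict saddle, let the step sizes be constant, and assume (B1)--(B3). Let $S_K$ be the number of calls in the first $K$ phases. There is a null set of initial points outside which every run converging to $x^*$ has the following properties.
\begin{enumerate}
\item[(i)] $\liminf_{K\to\infty}h(S_K/K)\ge\log D$.
\item[(ii)] For every $N$ with $\beta_N<D$, infinitely many pairs of calls are fewer than $N$ phases apart.
\end{enumerate}
In particular, if $D>2$, then the initial points whose runs converge to $x^*$ form a null set.
\end{theorem}

\begin{proof}
Let $|w|$ be the number of ones in $w$, and fix a rational $D'\in(1,D)$. Since $\binom Ks\le\exp(Kh(s/K))$, at most $(K+1)D'^K$ words of length $K$ satisfy $h(|w|/K)\le\log D'$. By Lemma \ref{lem:volume}, the union of their sets $E_w$ has measure at most $C(K+1)(D'/D)^K$, which is summable in $K$. By the Borel--Cantelli lemma, the points that lie in infinitely many of these unions form a null set $Z_{D'}$.

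Next, let $a_K$ count the words of length $K$ whose ones are at least $N$ apart. Splitting on the first letter gives $a_K=a_{K-1}+a_{K-N}$ for $K\ge N$. Hence $a_K=O(\beta_N^K)$. If $\beta_N<D$, then the points that belong, for every $K$, to $E_w$ for some such word form a null set $Z'_N$.

Let $Z$ be the union of these countably many null sets. Suppose that a run converges to $x^*$ and violates (i) or (ii). From some phase $k_0$ on, it stays in $B$. If (ii) fails, we also take $k_0$ beyond the last close pair of calls. Discarding $k_0$ phases changes $S_K/K$ by $o(1)$, and $h$ is uniformly continuous. Thus $x_{k_0}\in Z$ in either case.

The point $x_{k_0}$ is the image of $x_0$ under a finite composition of the maps in (B3). There are countably many such compositions, and the preimage of $Z$ under each is null. This proves (i) and (ii). The last assertion follows from (i), since $h\le\log2$.
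\end{proof}

The proof does not use \eqref{T1} or \eqref{T2}. The theorem therefore holds for any rule that chooses between the two branches, with the same exceptional set.

\section{Examples and Results}\label{sec:examples}

\subsection{The Threshold Is Attained}\label{sec:sharp}

We first build a regularizer within the architecture of \cite{elda}.

\begin{lemma}\label{lem:net}
Let $\Lambda,\nu>0$ and $W\in\{0,1\}$. On $1\times2$ images there is a two-layer network, with $3\times3$ kernels, zero padding and $\bar r=0$, that has the following properties. Every point with $|x_2|<\delta$ is regular, and at these points
\[
r(x)=\mathrm{const}-\tfrac{\Lambda}{2}x_2^2,\qquad \tgrad(x)=-\Lambda x_2\,(-W\nu,\,1).
\]
The learned transposes differ from the exact ones by $O(W\nu)$. The Jacobian $\nabla g$ is bounded and Lipschitz, and $r(x)\to\infty$ as $|x_2|\to\infty$.
\end{lemma}

\begin{proof}
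At position $i\in\{1,2\}$, let the three channels of the first layer be $x_{i+1}$, $-x_{i+1}$ and $0$. Here $x_3=0$ is padding. Let the second layer use only its central taps and have a single nonzero output channel $G(x_{i+1})$, where
\[
G(t)=C\sigma(0)-\Lambda\delta\bigl(\sigma(t)+\sigma(-t)\bigr).
\]
The sum $\sigma(t)+\sigma(-t)$ equals $t^2/(2\delta)+\delta/2$ for $|t|\le\delta$, and equals $|t|$ otherwise. Since $\sigma(0)>0$, we can choose $C$ so that $G>\eps_0$ on $[-\delta,\delta]$. Then $r(x)=|G(x_2)|+G(0)$ has the stated properties.

The exact transpose of the first layer sends the signals in the first two channels at position $i$ to pixel $i+1$, with weights $\pm1$. Let the learned transpose also send them to pixel $i$, with weights $\mp W\nu$. The two signals at position $2$ are equal, so their contributions cancel. Those at position $1$ give the stated $\tgrad$.
\end{proof}

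\begin{theorem}\label{thm:sharp}
Let $N\ge1$, $0<L<\beta_N-1$ and $\kappa>0$. Fix any constants of ELDA with $c>\max\{\iota/2,\eta\}$. Then there are a $1\times2$ system matrix, a network satisfying (A1)--(A3), and a step size $\alpha=\tau$ such that the following hold for every measurement.
\begin{enumerate}
\item[(i)] There is a nondegenerate smooth strict saddle $x^*$, with one negative eigenvalue $-\lambda_1$, that satisfies (B1) and
\[
|\alpha\lambda_1-L|<\kappa,\qquad \|\nabla U(x^*)-Q\|<\kappa .
\]
\item[(ii)] From a nonempty open set of initial points, ELDA converges linearly to $x^*$, and any two calls are at least $N$ phases apart.
\end{enumerate}
Conclusion (ii) persists for all sequences $\alpha_k,\tau_k$ that are uniformly close enough to $\alpha$. If $c>\iota/2>\eta$, the transposes can be taken exact.
\end{theorem}

\begin{proof}
We use $W=1$ for the general statement and $W=0$ for exact transposes. Choose a small $p>0$ such that
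\[
\beta:=\frac{1+L}{1-p}<\beta_N .
\]
As $\beta<2$, we have $L+p<1$. Step 2 imposes finitely many further upper bounds on $p$, which depend only on $c,\iota,\eta$. The number $\nu>0$ will be taken small after $p$ is fixed, and $\alpha$ will be chosen in terms of $\nu$.

Take the network of Lemma \ref{lem:net} with $\Lambda=L/\alpha$, and let
\[
f(x)=\frac{p}{2\alpha}\,\xi^2,\qquad \xi=x_1+\nu x_2-b .
\]
Here $b\in\R$ is the measurement, up to a fixed factor. Then $\phi$ is coercive, and $x^*=(b,0)$ is regular with $\nabla f(x^*)=\nabla r(x^*)=0$. We have
\[
\alpha H=\begin{pmatrix}p&p\nu\\ p\nu&p\nu^2-L\end{pmatrix}.
\]
Its eigenvalues tend to $p$ and $-L$ as $\nu\to0$.

\emph{Step 1: the two branches.} For $\xi\ne0$, write $x_2=\nu s\xi$. Suppose that $|\xi|\le1$ and that $s$ lies in a fixed bounded set. For small $\nu$, the points $x$, $z$, $U(x)$ and $V(x)$ all lie in the strip $|x_2|<\delta$. Since $z_2=\nu\xi(s-p)$, we obtain
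\begin{equation}\label{eq:steps}
\begin{aligned}
x-V(x)=\alpha\nabla\phi(x)&=\xi\,\bigl(p,\ \nu(p-Ls)\bigr),\\
x-U(x)&=\xi\,\bigl(p+WL\nu^2(s-p),\ \nu(p-L(s-p))\bigr).
\end{aligned}
\end{equation}
In the original variables, $V(x)-U(x)=\nu L\,(Wz_2,\,p\xi)$ near $x^*$. Hence $\|\nabla U(x^*)-Q\|=O(\nu)$.

Both branches multiply $\xi$ by $1-p+O(\nu^2)$. Up to errors $O(\nu^2)$, the map $U$ sends $s$ to $\beta(s-p)$, and $V$ sends it to $\beta(s-p)+Lp/(1-p)$. Introduce the coordinate
\[
\zeta=\frac{1-p}{Lp}\Bigl(\frac{\beta p}{\beta-1}-s\Bigr).
\]
Then
\begin{equation}\label{eq:beta}
U:\ \zeta\mapsto\beta\zeta+O(\nu^2),\qquad V:\ \zeta\mapsto\beta\zeta-1+O(\nu^2).
\end{equation}
Because $\beta<\beta_N$, we can fix $\vartheta>0$ with
\begin{equation}\label{eq:margin}
\beta^{N-1}(\beta-1+12\vartheta)\le1 .
\end{equation}
Let $\mathcal I=[\vartheta,1+5\vartheta]$. It is contained in $(0,1/(\beta-1))$, so $s>p/(L+p)>p$ when $\zeta\in\mathcal I$. Let $s^\circ$ be the value of $s$ at which $\beta\zeta=1+3\vartheta$. This value of $\zeta$ lies in $\mathcal I$.

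\emph{Step 2: the test.} Put $d=x-U(x)$. The objective is quadratic on the strip, so
\[
\phi(x)-\phi(U(x))=\nabla\phi(x)^\top d-\tfrac12d^\top Hd .
\]
By \eqref{eq:steps}, up to errors $O(\nu^2\xi^2)$, both $\|d\|^2$ and $\|\alpha\nabla\phi(x)\|^2$ equal $p^2\xi^2$, and $\alpha(\phi(x)-\phi(U(x)))$ equals $(1-p/2)p^2\xi^2$. We need one more order in each case.

If $W=1$, then \eqref{eq:steps} gives
\[
\|d\|^2-\|\alpha\nabla\phi(x)\|^2=\xi^2\bigl(\nu^2\Psi_1(s)+O(\nu^4)\bigr),\qquad \Psi_1(s)=pL\bigl(2(1-L)s+Lp\bigr).
\]
Define $\alpha$ by $(c\alpha)^2=1-\nu^2\Psi_1(s^\circ)/p^2$. Then \eqref{T1} reads $\Psi_1(s)-\Psi_1(s^\circ)+O(\nu^2)\ge0$. As $\nu\to0$ we have $\alpha\to1/c$. Hence \eqref{T2} and (B1) hold strictly for small $\nu$, provided that $\max\{\iota/2,\eta\}/c<1-p/2$.

If $W=0$, then \eqref{eq:steps} gives
\[
\alpha\bigl(\phi(x)-\phi(U(x))\bigr)-\bigl(1-\tfrac p2\bigr)\|d\|^2=\xi^2\bigl(\nu^2\Psi_0(s)+O(\nu^4)\bigr),\qquad \Psi_0(s)=\tfrac{L+p}{2}\bigl(L^2(s-p)^2-p^2\bigr).
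\]
Define $\alpha$ by $\alpha\iota/2=1-p/2+\nu^2\Psi_0(s^\circ)/p^2$. Then \eqref{T2} reads $\Psi_0(s)-\Psi_0(s^\circ)+O(\nu^2)\ge0$. Now $\alpha\to(2-p)/\iota$. Hence \eqref{T1} holds strictly for small $\nu$ if $c(2-p)>\iota$, and (B1) holds because $\eta<\iota/2$.

This proves (i) for small $\nu$. By (B1), and because $\phi$ is quadratic on the strip, the line search accepts $\alpha$ at the points considered.

In both cases $\Psi_W$ is strictly increasing for $s>p$. For small $\nu$ and $\zeta\in\mathcal I$, we therefore have
\begin{equation}\label{eq:rule}
\beta\zeta\le1+2\vartheta\ \Longrightarrow\ U\text{ is accepted},\qquad
\beta\zeta\ge1+4\vartheta\ \Longrightarrow\ U\text{ is rejected}.
\end{equation}
We also take $\nu$ so small that the errors in \eqref{eq:beta} are less than $(\beta-1)\vartheta\le\vartheta$, and that both branches multiply $\xi$ by a number in $(0,1-p/2)$.

\emph{Step 3: invariance and spacing.} Let $0<|\xi|<1$ and $\zeta\in\mathcal I$, and write $\zeta'$ for the next value. If the candidate is accepted, then $\beta\zeta<1+4\vartheta$, so
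\[
\vartheta=\beta\vartheta-(\beta-1)\vartheta\le\zeta'\le1+5\vartheta .
\]
If it is rejected, then $\beta\zeta>1+2\vartheta$, and \eqref{eq:margin} gives
\[
\vartheta\le\zeta'\le\beta(1+5\vartheta)-1+\vartheta\le\beta-1+11\vartheta\le1 .
\]
Thus $\zeta$ stays in $\mathcal I$ while $\xi$ tends to zero geometrically. Hence $x_k\to x^*$ linearly from the open set where $0<|\xi|<1$ and $\zeta\in\operatorname{int}\mathcal I$.

After a call followed by $i$ accepted phases, we have
\[
\zeta\le\beta^i(\beta-1+11\vartheta)+(\beta^i-1)\vartheta\le\beta^i(\beta-1+12\vartheta).
\]
If $i\le N-2$, then $\beta\zeta\le1$ by \eqref{eq:margin}, so the next phase is accepted as well. This proves (ii).

Finally, fix the instance and vary the step sizes. Both branches remain linear in $x-x^*$. The inequalities behind \eqref{eq:rule}, the line search and the error bounds are homogeneous in $\xi$, and they hold strictly on compact ranges of $\zeta$. The strip condition also holds with room to spare. All of them therefore survive small perturbations of $\alpha_k$ and $\tau_k$, uniformly in $k$.
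\end{proof}

For small $\kappa$, the example satisfies (B2), and an arbitrarily small change of $\alpha$ and $\tau$ ensures (B3). Its value of $D$ can be made arbitrarily close to $\beta_N$. Hence \emph{for no $N$ can $\beta_N$ be replaced by a smaller number in Theorem \ref{thm:lower}(ii)}.

The equation for $\beta_N$ gives $\log\beta_N\sim(\log N)/N\sim h(1/N)$ as $N\to\infty$. So the right side of Theorem \ref{thm:lower}(i) cannot be multiplied by any constant greater than $1$. Under (B1)--(B3), the least call frequency compatible with attraction of a set of positive measure is therefore
\[
(1+o(1))\,\frac{\log D}{\log(1/\log D)}\qquad\text{as }D\downarrow1 .
\]

As an illustration, suppose that the acceptance rate of $99.6\%$ reported in \cite{elda} persisted forever. Under (B1)--(B3), it would exclude saddles with $D>1.027$ almost surely, since $e^{h(0.004)}\approx1.0264$. It would not exclude a saddle with $\alpha\lambda_1\approx0.016$, since $\beta_{250}\approx1.0166$.

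\subsection{Phase-Dependent Step Sizes}\label{sec:schedule}

With constant step sizes, a run that converges to $x^*$ and accepts infinitely many candidates must have $U(x^*)=x^*$. The preceding example achieves this by fitting the data exactly. In \cite{elda}, however, the step sizes are learned separately for each phase. We now show that this freedom removes the need for a special instance.

Fix an instance $\Theta_0$ with exact transposes and a smooth strict saddle $x^*$. Put $r_*=\nabla r(x^*)=-\nabla f(x^*)$. We assume the following.

\smallskip\noindent
(C1): $H$ is invertible, and $r_*,Hr_*,\dots,H^{n-1}r_*$ are linearly independent.

\smallskip\noindent
(C2): $r_*^\top Hr_*>0$.

\smallskip
The independence in (C1) says that the eigenvalues of $H$ are simple and that $r_*$ is orthogonal to no eigenvector. By the implicit function theorem, $x^*$ continues to a saddle $x^*(\Theta)$ for $\Theta$ near $\Theta_0$. Set
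\[
e=\frac{r_*}{\|r_*\|},\qquad \ell(y)=\frac{e^\top Hy}{e^\top He},\qquad \chi=\frac{2e^\top He}{e^\top He+\iota}\in(0,2).
\]
Then $\ell(e)=1$, and $\chi\to2$ as $\iota\to0$. We write $e\ell$ for the map $y\mapsto\ell(y)e$.

We describe ELDA near $x^*$ by two kinds of \emph{moves} on $\R^n$. A \emph{gradient move} multiplies $y$ by $I-aH$, where $a>0$. A \emph{jump} of size $s\ne0$ examines the inequalities
\begin{equation}\label{eq:jump}
\|Hy\|\le c|s|,\qquad s\bigl(\ell(y)+s/\chi\bigr)\le0 .
\end{equation}
The outcome $y+se$ is allowed if both hold, and then we say that the jump is taken. The outcome $y$ is allowed unless both hold strictly. Thus the set of allowed transitions is closed.

\begin{lemma}\label{lem:realize}
There is $\bar a>0$, independent of $c$ and $\iota$, with the following property. Consider a finite sequence of moves that includes a gradient move, and whose gradient moves all have $a\le\bar a$. Suppose that all its outcomes from a closed ball $Y$ lie in $\theta\operatorname{int}Y$, for some $\theta\in(0,1)$. Then there are bounded positive step sizes with $\sum_k\alpha_k=\infty$ such that ELDA converges linearly to $x^*(\Theta)$ for all $x_0$ in an open ball and all $\Theta$ near $\Theta_0$.
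\end{lemma}

\begin{proof}
Write $x=x^*(\Theta)+\omega y$ with $\omega>0$. All limits below are taken as $(\omega,\Theta)\to(0,\Theta_0)$, and are uniform for bounded $y$.

To realize a jump, take $\tau_k=2\omega|s|/\|r_*\|$ and $\alpha_k=\tau_k+\omega s/\|r_*\|>0$. Then $(u-x)/\omega\to se$ and $\nabla\phi(x)/\omega\to Hy$. Also,
\[
\frac{\phi(u)-\phi(x)+\frac\iota2\|u-x\|^2}{\omega^2}\longrightarrow s\,e^\top Hy+\frac{s^2}{2}(e^\top He+\iota)=(e^\top He)\,s\bigl(\ell(y)+s/\chi\bigr).
\]
So \eqref{T1} and \eqref{T2} tend to \eqref{eq:jump}. If the safeguard is called, it changes $y$ by only $O(\omega)$.

To realize a gradient move, take $\alpha_k=a$ and $\tau_k=a/2$. At $x=x^*$ and $\Theta=\Theta_0$, the candidate is $u=x^*+\frac a2r_*+O(a^2)$. By (C2), there is $\bar a$ such that $z$ and $u$ are regular and $\phi(u)>\phi(x^*)$ for $0<a\le\bar a$. By continuity, the candidate is rejected for $(\omega,\Theta)$ near $(0,\Theta_0)$. We also require $\bar a(\eta+\|H\|/2)<1$. Then the line search accepts $a$, and $y$ becomes $(I-aH)y+o(1)$.

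Hence the rescaled runs from $Y$ are bounded, and every limit of such runs is an allowed run of the moves. By compactness, there are $\omega_0>0$ and a neighborhood of $\Theta_0$ on which the corresponding phases map $x^*(\Theta)+\omega Y$ into $x^*(\Theta)+\theta\omega Y$ for all $\omega\le\omega_0$.

Repeat these phases with $\omega=\omega_0,\theta\omega_0,\theta^2\omega_0,\dots$. The iterates converge linearly, and a fixed step size recurs in every repetition. After shrinking the neighborhood, the sets $x^*(\Theta)+\omega_0Y$ contain a common open ball.
\end{proof}

It remains to find such a sequence of moves. We write $y=\bar y+\varrho d$, where $\bar y$ is a known \emph{center}, $\varrho>0$ is small, and $d$ is the unknown \emph{deviation}. A gradient move multiplies both $\bar y$ and $d$ by $I-aH$. A \emph{shift} $d\mapsto d+v$ needs no move, because it only replaces $\bar y$ by $\bar y-\varrho v$.

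For $t\in\R$ and $q\in\R^n$, the \emph{cut} $C_{t,q}$ sends $d$ to $d+q$ if $\ell(d)>t$, and leaves $d$ unchanged if $\ell(d)<t$. Both outcomes are allowed if $\ell(d)=t$. The next lemma shows that cuts can contract the deviations. The two lemmas after it produce cuts from moves.

\begin{lemma}\label{lem:program}
Let $M_0=I-a_0H$ with $0<a_0<1/\|H\|$. Some finite sequence of cuts, shifts and exactly $n$ multiplications by $M_0$ has all its outcomes from the closed unit ball in the open ball of radius $1/4$.
\end{lemma}

\begin{proof}
By (C1), the functionals $\ell M_0^{-i}$ with $0\le i<n$ are linearly independent. Choose $q$ with $\ell(q)=1$ and $\ell(M_0^{-i}q)=0$ for $1\le i<n$. Put $P=I-q\ell$.

The vectors $q_i=M_0^{-i}q$ with $1\le i\le n$ form a basis, as one sees by applying $\ell M_0,\ell M_0^2,\dots$ in turn to a linear relation among them. We have $PM_0q_1=0$ and $PM_0q_i=q_{i-1}$ for $i\ge2$. Thus $(PM_0)^n=0$.

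It now suffices to approximate $P$ uniformly on a set where $|\ell|\le R$. Apply the cut $C_{-R,-\epsilon q}$ more than $2R/\epsilon+1$ times. The result differs from $d$ by a multiple of $q$, and its value of $\ell$ lies in $[-R-\epsilon,-R]$. After a shift by $Rq$, it is within $\epsilon\|q\|$ of $Pd$. Take $R$ large enough for all $n$ stages, and then take $\epsilon$ small.
\end{proof}

Let $\Dc$ be a compact set of deviations, and let $\varsigma\in\{\pm1\}$. We call the cut $C_{t,-we}$, with $w>0$, \emph{admissible} for $(\Dc,\varsigma)$ if
\begin{equation}\label{eq:adm}
|\ell(d)-t|<w/2\quad\text{for all }d\in\Dc\text{ with }\varsigma(\ell(d)-t)\le0 .
\end{equation}

\begin{lemma}\label{lem:round}
Let $c\ge4\|H\|$. There is $\epsilon_*>0$, depending only on $H$ and $e$, with the following property. Suppose that $\|\bar y-\varsigma e\|\le\epsilon_*$ and $2-\chi\le\epsilon_*$. For sufficiently small $\varrho$, a given admissible cut is performed on $\Dc$ by two jumps. The new center is $(I-\chi e\ell)\bar y+\varrho v$, where $v$ is independent of $\bar y$ and $\varrho$.
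\end{lemma}

\begin{proof}
Use the sizes $s_1=-\chi(\ell(\bar y)+\varrho t)$ and $s_2=s_1+\varsigma\varrho w$, in this order. Both are close to $-2\varsigma$, and the state is close to $\pm e$ throughout. So the first inequality in \eqref{eq:jump} is strict, and the second reads $\varsigma(\ell(y)+s/\chi)\ge0$.

For the first jump, this quantity equals $\varrho\varsigma(\ell(d)-t)$. If the first jump is taken, the quantity for the second is close to $-2$, so the second is not taken. If the first jump is not taken, then $\varsigma(\ell(d)-t)\le0$. The quantity for the second is then
\[
\varrho\bigl(\varsigma(\ell(d)-t)+w/\chi\bigr)>0
\]
by \eqref{eq:adm} and $\chi<2$. So exactly one jump is taken.

For either sign $\varsigma$, the points with $\ell(d)>t$ move by $-\varrho we$ relative to those with $\ell(d)<t$. Let the center move with the latter points. This gives $v=(w-\chi t)e$ if $\varsigma=1$, and $v=-\chi te$ if $\varsigma=-1$.
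\end{proof}

\begin{lemma}\label{lem:cut}
Let $M=I-a_1H$, where $a_1>0$ is sufficiently small in terms of $H$ and $e$. On any compact set $\Dc$, any cut $C_{t,q}$ followed by $M^n$ can be performed by $n+1$ admissible cuts, $n$ multiplications by $M$, and a shift. The signs $\varsigma$ of the admissible cuts may be prescribed arbitrarily.
\end{lemma}

\begin{proof}
Write $\det(XI-M)=\sum_{i=0}^np_iX^{n-i}$, so that $p_0=1$. By (C1), there are numbers $\psi_0^0=0,\psi_1^0,\dots,\psi_n^0$ with $\sum_i\psi_i^0M^{n-i}e=M^nq$. For a large $T$, put
\[
\psi_i=\psi_i^0-Tp_i,\qquad \Delta_i=\sum_{l<i}\psi_lM^{i-l}e .
\]
The Cayley--Hamilton theorem gives
\begin{equation}\label{eq:CH}
\sum_{i=0}^n\psi_iM^{n-i}e=M^nq .
\end{equation}
For $1\le i\le n$ we have $\ell(\Delta_i)=-Tm_i+O(1)$ as $T\to\infty$, where $m_i=\sum_{l<i}p_l\,\ell(M^{i-l}e)$. As $a_1\to0$,
\[
p_i\to(-1)^i\binom ni,\qquad m_i\to\sum_{l<i}(-1)^l\binom nl=(-1)^{i-1}\binom{n-1}{i-1}.
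\]
Thus, for small $a_1$ and large $T$, the numbers $\psi_i$ and $\ell(\Delta_i)$ have opposite signs and magnitudes of order $T$.

Begin with $C_{t,-Te}$, which is admissible for large $T$. It divides the deviations into a first group that stays and a second group that moves by $\psi_0e=-Te$. For $i=1,\dots,n$, we multiply by $M$ and then move the second group by $\psi_ie$ relative to the first, as follows.

Just before the $i$th such displacement, the two groups lie in $M^i\Dc$ and $M^i\Dc+\Delta_i$, up to a common translation. Their ranges of $\ell$ have lengths bounded independently of $T$, and the gap between these ranges is of order $T$. Place a threshold $t_i$ in the gap, within distance $1$ of the group on which $\varsigma(\ell-t_i)<0$. The cut $C_{t_i,-|\psi_i|e}$ is then admissible for large $T$. It moves the group with larger $\ell$ by $-|\psi_i|e$. Since $\psi_i\ell(\Delta_i)<0$, the relative displacement of the second group is $\psi_ie$.

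By \eqref{eq:CH}, the total relative displacement is $M^nq$. A shift removes the common translation.
\end{proof}

\begin{theorem}\label{thm:any}
Let $x^*$ be a smooth strict saddle of an instance $\Theta_0$ with exact transposes, and assume (C1) and (C2). Fix $\eta,\sigma_0,\rho,\gamma$. There is $\iota_0>0$ such that the following holds for all $0<\iota\le\iota_0$ and $c\ge4\|H\|$. There are bounded positive step sizes $\alpha_k,\tau_k$ with $\sum_k\alpha_k=\infty$, an open ball $\Omega$, and a neighborhood $\mathcal N$ of $\Theta_0$, such that ELDA converges linearly to the saddle $x^*(\Theta)$ for every $(x_0,\Theta)\in\Omega\times\mathcal N$.
\end{theorem}

\begin{proof}
We choose $a_0$, $a_1$, $\iota$ and $\varrho$ small, in this order.

Take the sequence of Lemma \ref{lem:program}, and insert a multiplication by $M^n=(I-a_1H)^n$ after each cut. Cuts have closed graphs and $M^n\to I$ as $a_1\to0$. By compactness, for small $a_1$ all outcomes from the unit ball still have norm less than $1/4$.

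Expand each cut, together with its factor $M^n$, by Lemma \ref{lem:cut}. Prescribe the signs $\varsigma=+1,-1,+1,\dots$ along the whole resulting sequence. Let $J$ be the total number of admissible cuts. This sequence, and the compact sets of deviations that occur in it, do not depend on $\bar y$, $\chi$ or $\varrho$.

By Lemma \ref{lem:round}, the center evolves by affine maps. If we set $\varrho=0$, $\chi=2$ and $M=I$ in them, they reduce to $J$ copies of $S=I-2e\ell$ and $n$ copies of $M_0$. Since $S^2=I$, every partial product that contains $i$ copies of $S$ equals $S^i+O(a_0)$. The implied constant depends only on $H$ and $e$, and in particular not on $J$.

We may therefore fix $a_0$ first. We then take $a_1$, $2-\chi$ and $\varrho$ so small that every partial map is as close as required to the corresponding $S^i$. As $Se=-e$, a center that starts close to $e$ satisfies the hypothesis of Lemma \ref{lem:round} at every cut. So the whole sequence is performed by moves.

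Append one last jump, of size $-\chi'\ell(\bar y)$, where $\bar y$ is the current center. Take $\chi'=1/2$ if $J$ is even and $\chi'=3/2$ if $J$ is odd. The state is close to $(-1)^Je$, and $\chi$ is close to $2$, so both inequalities in \eqref{eq:jump} are strict. This jump is taken by every point. It multiplies the center by $I-\chi'e\ell$ and leaves the deviations unchanged.

The total map $\Phi$ on centers is affine, and it is as close as we wish to
\[
(I-\chi'e\ell)S^J=I-\tfrac12e\ell .
\]
For this limiting map, the system
\[
\Phi(\bar y)=\theta\bar y,\qquad \ell(\bar y)=1
\]
has the solution $(\bar y,\theta)=(e,1/2)$. The linearized equations there are $\ell(\dot y)=0$ and $\frac12\dot y=\dot\theta e$, which have only the zero solution. By the implicit function theorem, the system for $\Phi$ has a solution with $\bar y$ close to $e$ and $\theta\in(1/4,1)$.

Use this $\bar y$ as the initial center. This fixes the sizes of all the jumps. Let $Y$ be the closed ball of radius $\varrho$ about $\bar y$. Every outcome from $Y$ is at distance less than $\varrho/4$ from $\theta\bar y$, and hence lies in $\theta\operatorname{int}Y$. Lemma \ref{lem:realize} completes the proof.
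\end{proof}

The hypotheses can hold with an invertible system matrix. Take the network of Lemma \ref{lem:net} with $\Lambda=3/2$ and $W=0$, and any $x^*$ with $0<|x_2^*|<\delta$. Then $r_*=(0,-\frac32x_2^*)$. With
\[
A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad b=Ax^*+A^{-\top}r_*,\qquad\text{we get}\qquad H=\begin{pmatrix}1&1\\1&\frac12\end{pmatrix}.
\]
The point $x^*$ is stationary, $H$ is indefinite, and (C1) and (C2) hold. In the runs of Theorem \ref{thm:any}, $\nabla\phi_{\eps_k}(x_k)\to0$ and hence $\eps_k\to0$. They therefore satisfy the conclusion of \cite[Theorem 4.4]{elda}, although their limit is not a local minimizer.

\section{Conclusion}

The stationarity guarantee of ELDA cannot be upgraded to convergence to a local minimizer, even for almost all initial images, sinograms and weights. For generic constant step sizes without backtracking and with a small mismatch, rare safeguard calls do exclude smooth saddles with enough expansion. The exact threshold for calls spaced $N$ phases apart is $\beta_N$. We leave open the boundary case $D=\beta_N$, the exact least call frequency for a fixed $D$, and the case of saddles at which some feature vector vanishes.

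\begin{thebibliography}{99}

\bibitem{elda} Q. Zhang, M. Alvandipour, W. Xia, Y. Zhang, X. Ye and Y. Chen, ``Provably convergent learned inexact descent algorithm for low-dose CT reconstruction,'' arXiv:2104.12939, 2021.

\bibitem{lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, ``First-order methods almost always avoid strict saddle points,'' \emph{Math. Program.}, vol. 176, 2019.

\bibitem{lda} Y. Chen, H. Liu, X. Ye and Q. Zhang, ``Learnable descent algorithm for nonsmooth nonconvex image reconstruction,'' \emph{SIAM J. Imaging Sci.}, vol. 14, 2021.

\bibitem{lpam} Y. Chen, L. Liu and L. Zhang, ``A learned proximal alternating minimization algorithm and its induced network for a class of two-block nonconvex and nonsmooth optimization,'' arXiv:2411.06333, 2024.

\bibitem{ppw} I. Panageas, G. Piliouras and X. Wang, ``First-order methods almost always avoid saddle points: the case of vanishing step-sizes,'' in \emph{Advances in Neural Information Processing Systems}, 2019.

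\bibitem{mb2} A.-A. Mu\c{s}at and N. Boumal, ``A non-autonomous center-stable set theorem for saddle avoidance in optimization,'' arXiv:2603.02782, 2026.

\bibitem{mb1} A.-A. Mu\c{s}at and N. Boumal, ``Gradient descent avoids strict saddles with a simple line-search method too,'' arXiv:2507.13804, 2025.

\bibitem{sm} H. Schaeffer and S. G. McCalla, ``Extending the step-size restriction for gradient descent to avoid strict saddle points,'' arXiv:1908.01753, 2019.

\bibitem{li} J. Li, ``Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions,'' arXiv:2610.11298, 2026.

\bibitem{tm} S. Tatikonda and S. Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Automat. Control}, vol. 49, 2004.

\bibitem{ne} G. N. Nair and R. J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol. 43, 2004.

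\bibitem{phl} J. Pearson, J. P. Hespanha and D. Liberzon, ``Control with minimal cost-per-symbol encoding and quasi-optimality of event-based encoders,'' \emph{IEEE Trans. Automat. Control}, vol. 62, pp. 2286--2301, 2017.

\bibitem{bl} R. W. Brockett and D. Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Automat. Control}, vol. 45, 2000.

\bibitem{renyi} A. R\'enyi, ``Representations for real numbers and their ergodic properties,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol. 8, 1957.

\bibitem{federer} H. Federer, \emph{Geometric Measure Theory}. Springer, 1969.

\end{thebibliography}
\end{document}
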